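\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={440pt,575pt},headheight=9pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conj}[thm]{Conjecture}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Exact optimal designs with correlated random coefficients]{Exact optimal designs and the de la Garza phenomenon in multiple linear regression with correlated random coefficients}
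\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear regression on the $K$-dimensional hypercube with arbitrarily correlated random coefficients and one observation per unit. The information matrix of any approximate design that keeps a fixed distance from the boundary is shown to be reproduced, without error, by an exact design of every sample size $n\ge CK\log K$. This yields exact $D$-optimal designs throughout the interior of the optimality region of designs with interior points, and for the common covariance structures $n\ge CK$ suffices. We then prove that in general the order $K\log K$ cannot be improved, not even for the number of support points of approximate $D$-optimal designs.
\end{abstract}

\maketitle

\section{Introduction}
If each unit in a random coefficient regression model is observed only once, the dispersion matrix $D$ of the coefficients enters the design problem through a variance function. Gra{\ss}hoff et al.\ showed in \cite{GDHS} that this can move the optimal settings into the interior of the design region. For $K$ factors on the hypercube and equi-correlated slopes, Gra{\ss}hoff, Holling, R\"ottger and Schwabe studied in \cite{GHRS} for which $D$ this happens. They found that a design with an interior point is $D$-optimal precisely when its information matrix equals $D^{-1}/(K+1)$. Their designs are approximate designs, obtained from the symmetry of $D$, with real weights on as many as $2^K$ points. An experimenter has $n$ units and a matrix $D$ that need not have any symmetry. In this paper we determine, up to a constant factor, how large $n$ has to be in order that the optimal information can actually be attained.

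For a single factor the classical answer to such questions is the phenomenon of de la Garza \cite{Garza}: in polynomial regression the information matrix of any design is reproduced on as many points as there are parameters. Yang in \cite{Yang} and Dette and Melas in \cite{DM} extended this to many other models, and Dette, Liu and Yue gave sufficient conditions for several factors in \cite{DLY}. The general bound for $K$ factors is that of Carath\'eodory. It is of order $K^2$ and gives no control of the weights. Rounding \cite{PR} and sparsification \cite{ALSW,BSS} lead to small designs that are nearly, but not exactly, optimal. In our model with positive definite $D$, such an error cannot be traded for a gain in the Loewner order, because two different information matrices are never comparable.

The closest results that we know concern Gram matrices of bounded functions. Kashin and Szarek realized any $K\times K$ correlation matrix on $K$ equally weighted points with coordinates of size $O(\sqrt{\log K})$ in \cite{KS}. Liehr, Taylor and Yu \cite{LTY}, building on Ball and Prodromou \cite{BP}, showed that every non-negative definite contraction is the matrix of second moments of a distribution on the hypercube. Ryutin \cite{Ryutin} replaced $\log K$ in the bound of Kashin and Szarek by the logarithm of twice the largest eigenvalue. The cubes in these results are determined by the spectrum and the diagonal of the matrix. They may be much larger than the smallest possible cube, whereas a design region is given in advance. Moreover, equal masses in this sense correspond to exact designs only for fixed effects.

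We show that the right order is $K\log K$. Section~\ref{s:setup} attaches to each $D$ a radius $\rho(D)$, such that optimal designs with interior points exist for $\rho(D)<1$ and do not exist for $\rho(D)>1$. Section~\ref{s:operations} provides three operations that leave an information matrix unchanged. In Section~\ref{s:upper} we use them to prove that every design on $[-1+\eps,1-\eps]^K$ has the same information matrix as an exact design on $[-1,1]^K$, for every $D$ and every sample size $n\ge C(\eps)K\log K$ (Theorem~\ref{t:upper}). In particular, the optimum of the approximate theory is attained exactly if $\rho(D)\le1-\eps$. For the model of \cite{GHRS}, and for autoregressive, factor analytic and well-conditioned dispersion matrices, the logarithm can be dropped. One might expect that it can always be dropped, as it can in spectral sparsification. Section~\ref{s:lower} shows that this is false: for every fixed $\rho>0$, however small, there are positive definite $D$ with $\rho(D)\le\rho$ for which all $D$-optimal designs have at least $c(\rho)K\log K$ support points (Theorem~\ref{t:lower}). These matrices are built from a consistency test for linear maps over a finite field. Open questions are collected in Section~\ref{s:discussion}.

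\section{General setup}\label{s:setup}
Let $\XX_L=[-L,L]^K$ and let $\XX=\XX_1$ be the design region. We put $p=K+1$ and $f(x)=(1,x_1,\ldots,x_K)^T$, and we number the coordinates of $\RR^p$ from $0$ to $K$. Unit $i$ is observed once, at a setting $x_i\in\XX$, with response $Y_i=f(x_i)^Tb_i$. The vectors $b_i$ are independent with unknown mean $\beta$ and known dispersion matrix $D$. As in \cite{GHRS}, the observational error is part of the random intercept. We only assume that $D$ is non-negative definite and that $\sigma^2(x)=f(x)^TDf(x)$ is positive on $\XX$. This includes the fixed effects model $D=\diag(1,0,\ldots,0)$.

A \emph{design} $\xi$ assigns positive weights $w_j$ with sum one to finitely many points $x_j\in\XX$. It is an \emph{exact design of size $n$} if all $nw_j$ are integers. Its information matrix is
\[
M(\xi)=\sum_j w_j\,\frac{f(x_j)f(x_j)^T}{\sigma^2(x_j)},
\]
and it is \emph{$D$-optimal} if it maximizes $\det M(\xi)$ among all designs, exact or not. Every design satisfies
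\begin{equation}\label{eq:trace}
\tr(DM(\xi))=1 .
\end{equation}
For positive definite $D$ it follows that $M(\xi')\succeq M(\xi)$ in the Loewner order only if $M(\xi')=M(\xi)$.

We write $\|\cdot\|$ for the Euclidean norm and the corresponding operator norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and the constants in $O(\cdot)$ are absolute as well. The \emph{moment matrix} of a probability measure $\mu$ is $\int ff^T\,d\mu$. The positive multiples of the vectors $f(x)$, $x\in\XX_L$, form the convex cone
\[
\CC_L=\{z\in\RR^p: z_0>0,\ |z_k|\le Lz_0\text{ for }k=1,\ldots,K\}.
\]
For $L\le1$ and $0<\delta\le\frac12$ we have $(L+\delta)/(1-\delta)\le L+4\delta$, and therefore
\begin{equation}\label{eq:perturb}
z\in\CC_L,\quad \|r\|_\infty\le\delta z_0\qquad\Longrightarrow\qquad z+r\in\CC_{L+4\delta}.
\end{equation}

\begin{lemma}\label{l:dictionary}
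Let $L\le1$.
\begin{itemize}
\item[(i)] For each design $\xi$, the matrix $M(\xi)/M(\xi)_{00}$ is the moment matrix of a probability measure with the same support as $\xi$.
\item[(ii)] If $G=\sum_{i=1}^Nz_iz_i^T$ with $z_i\in\CC_L$, then $G/\tr(DG)$ is the information matrix of a design on $\XX_L$ with at most $N$ support points.
\end{itemize}
\end{lemma}
\begin{proof}
For (i), take masses proportional to $w_j/\sigma^2(x_j)$. For (ii), write $z_i=z_{i0}f(x_i)$ and give $x_i$ a weight proportional to $z_i^TDz_i=z_{i0}^2\sigma^2(x_i)$.
\end{proof}

\begin{defn}[Radius]
For positive definite $D$, the \emph{radius} $\rho(D)$ is the smallest $\rho$ for which $D^{-1}/(D^{-1})_{00}$ is the moment matrix of a probability measure on $\XX_\rho$.
\end{defn}

Any mean and covariance are those of a finitely supported measure, so the radius is finite. The minimum is attained by compactness, and by Carath\'eodory's theorem it is attained by a measure with finite support. The next statement is \cite[Theorem~4.4]{GHRS} in terms of the radius. We include the short argument for general $D$.

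\begin{lemma}\label{l:region}
Let $D$ be positive definite. If $\rho(D)\le1$, then $\xi$ is $D$-optimal if and only if $M(\xi)=\frac1pD^{-1}$, and there is such a design on $\XX_{\rho(D)}$. If $\rho(D)>1$, then no $D$-optimal design has a support point in the interior of $\XX$.
\end{lemma}
\begin{proof}
By \eqref{eq:trace} and the inequality of arithmetic and geometric means, $\det(DM(\xi))\le p^{-p}$, with equality only for $M(\xi)=\frac1pD^{-1}$. The first claim now follows from Lemma~\ref{l:dictionary}(ii).

Let $\xi$ be $D$-optimal and $\Gamma=pD-M(\xi)^{-1}$. By the equivalence theorem \cite{Silvey}, $f(x)^T\Gamma f(x)$ is non-negative on $\XX$ and vanishes on the support of $\xi$. An interior support point is a local, hence global, minimum of this quadratic polynomial, so that $\Gamma\succeq0$. As $\tr(\Gamma M(\xi))=0$, we get $\Gamma=0$, and Lemma~\ref{l:dictionary}(i) gives $\rho(D)\le1$.
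\end{proof}

\begin{remark}
If the intercept is uncorrelated with the slopes, $D=\diag(d_0,D_1)$, the measure in the definition has mean zero and second moments $d_0D_1^{-1}$. For fixed $D_1$ the radius is then proportional to $\sqrt{d_0}$. By \cite[Proposition~2.3]{LTY}, every matrix $0\preceq S\preceq I_K$ lies in the convex hull of $\{xx^T:x\in\XX\}$. This gives the explicit bound $\rho(D)^2\le d_0/\lambda_{\min}(D_1)$.
\end{remark}

\section{Operations that preserve the information matrix}\label{s:operations}

\subsection{Deleting points}
Let $G\succeq0$ be a $p\times p$ matrix with Moore--Penrose inverse $G^+$. For $u\in\RR^p$ we define
\[
\nu(u)=\frac{u^TG^+u}{p},\qquad \phi(u)=(u,\nu(u))\in\RR^{p+1}.
\]
We delete randomly chosen vectors from a decomposition of $G$ one at a time, as is done in reverse iterative volume sampling \cite{DW}. Here, however, each deleted vector is distributed over the remaining ones, so that $G$ does not change.

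\begin{lemma}\label{l:halving}
There is an absolute constant $C_0$ with the following property. Let $N\ge2$ be even and $t_N:=C_0\sqrt{p\log N/N}\le1$. Suppose that $G=\frac1N\sum_{i=1}^Nu_iu_i^T$ with $\|\phi(u_i)\|_\infty\le4$ for all $i$. Then there are a set $I$ of $N/2$ indices and vectors $u_i'$, $i\in I$, such that
\[
G=\frac2N\sum_{i\in I}u_i'u_i'^T\qquad\text{and}\qquad\|\phi(u_i')-\phi(u_i)\|_\infty\le t_N\quad\text{for all } i\in I.
\]
\end{lemma}
\begin{proof}
Put $h=10p/N$. For large $C_0$, the assumption $t_N\le1$ makes both $h$ and $h/t_N$ as small as we wish.

We first describe a single step. Suppose that $m$ vectors remain, $N/2<m\le N$. We denote them again by $u_i$ and assume that $G=\frac1m\sum_iu_iu_i^T$ and $\|\phi(u_i)\|_\infty\le5$. The numbers $H_{ij}=u_i^TG^+u_j/m$ are the entries of an orthogonal projection. With $h_i=H_{ii}=p\,\nu(u_i)/m$ we have
\begin{equation}\label{eq:hat}
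\sum_jH_{ij}u_j=u_i,\qquad\sum_jH_{ij}^2=h_i\le h,\qquad|H_{ij}|\le h .
\end{equation}
Let $c_j=\frac12+O(h)$ be the positive solution of $(1-h_j)(2c_j+h_jc_j^2)=1$. For all $i$ and $j$ define
\[
u_i^{(j)}=\sqrt{1-1/m}\;\bigl(u_i+c_jH_{ij}u_j\bigr).
\]
By \eqref{eq:hat}, $\sum_{i\ne j}H_{ij}u_i=(1-h_j)u_j$ and $\sum_{i\ne j}H_{ij}^2=h_j(1-h_j)$. Hence
\[
\frac1{m-1}\sum_{i\ne j}u_i^{(j)}u_i^{(j)T}=G+\frac{-1+(1-h_j)(2c_j+h_jc_j^2)}{m}\,u_ju_j^T=G .
\]
The equation for $c_j$ also gives
\[
\nu\bigl(u_i^{(j)}\bigr)=\Bigl(1-\frac1m\Bigr)\Bigl(\nu(u_i)+\frac mp\,\frac{H_{ij}^2}{1-h_j}\Bigr).
\]
We choose $j$ with probability $\kappa/c_j=(1+O(h))/m$, where $\kappa=(1+O(h))/(2m)$ is the normalizing constant. Each $u_i$, including $u_j$, is replaced by $u_i^{(j)}$, and then the index $j$ is deleted. From \eqref{eq:hat} we obtain
\begin{align*}
\EE\,u_i^{(j)}&=\sqrt{1-1/m}\,(1+\kappa)\,u_i=(1+O(h/N))\,u_i,\\
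\EE\,\nu\bigl(u_i^{(j)}\bigr)&=\Bigl(1-\frac1m\Bigr)\Bigl(1+\frac{1+O(h)}m\Bigr)\nu(u_i)=(1+O(h/N))\,\nu(u_i).
\end{align*}
Let $X$ be the increment of any coordinate of $\phi(u_i)$. As $\frac mp|H_{ij}|\le10$, we have $|X|\le C(1/N+|H_{ij}|)$. Altogether
\begin{equation}\label{eq:increments}
|X|\le Ch,\qquad|\EE X|\le Ch/N,\qquad\EE X^2\le Ch/N .
\end{equation}

Now we perform $N/2$ steps. Deleted vectors are kept constant, and we stop early if a coordinate of some $\phi(u_i)$ has moved by more than $t_N$ from its initial value. Thus the bound $\|\phi(u_i)\|_\infty\le5$ holds before every step that is carried out, and \eqref{eq:increments} holds conditionally on the past. The displacement of each coordinate is therefore the sum of a drift of size at most $Ch\le t_N/2$ and a martingale whose increments and total conditional variance are bounded by $Ch$.

By Freedman's inequality \cite{Freedman}, a martingale that starts at zero and has increments bounded by $a$ and total conditional variance at most $v$ leaves $(-t,t)$ with probability at most $2\exp(-t^2/(2v+2at))$. There are $N(p+1)\le N^2$ coordinates. So the probability that one of them moves by more than $t_N$ is at most $2N^2\exp(-ct_N^2/h)=2N^{2-cC_0^2/10}$. This is less than one for large $C_0$.
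\end{proof}

\subsection{Absorbing a remainder}
Vectors outside the cone do not correspond to design points. If they are small, they can be attached to vectors inside the cone.

\begin{lemma}\label{l:absorb}
Let $L\le1$ and $0<\delta\le\frac12$. Suppose that $G_{00}=1$ and
\begin{equation}\label{eq:remainder}
G=\sum_iz_iz_i^T+\sum_jr_jr_j^T,\qquad z_i\in\CC_L,\qquad\sum_j\|r_j\|_\infty^2\le\frac{\delta^2}2,
\end{equation}
with $N$ terms in total. Then $G$ is a sum of at most $2N$ matrices $zz^T$ with $z\in\CC_{L+4\delta}$.
\end{lemma}
\begin{proof}
We may assume that there is at least one $r_j$ and that none is zero. Put $Z=\sum_iz_{i0}^2$ and $Z'=\sum_j\|r_j\|_\infty^2$. Then $Z\ge1-Z'\ge\frac12$ and $Z'\le\delta^2Z$. Divide $[0,1]$ into consecutive intervals of lengths $\alpha_i=z_{i0}^2/Z$, and also into intervals of lengths $\alpha_j'=\|r_j\|_\infty^2/Z'$. Let $\pi_{ij}$ be the length of the intersection of the $i$th interval of the first kind with the $j$th of the second kind. At most $N$ of these numbers are positive. For each of them we form the two vectors
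\[
\frac1{\sqrt2}\Bigl(\sqrt{\pi_{ij}/\alpha_i}\;z_i\pm\sqrt{\pi_{ij}/\alpha_j'}\;r_j\Bigr).
\]
The mixed terms cancel, so their outer products add up to $G$. Inside the bracket, the first summand has zeroth coordinate $\sqrt{\pi_{ij}Z}$ and the second has maximum norm $\sqrt{\pi_{ij}Z'}$. Hence \eqref{eq:perturb} applies.
\end{proof}

\subsection{Integer replications}
Plane rotations are a standard tool for prescribing the diagonal of a Gram matrix, see \cite{BM}, and they are used to balance maximum norms in \cite[Lemma~2]{Ryutin}. We have to prescribe $z^TDz$ and stay close to the cone at the same time. This is possible because one of the two admissible rotation angles always does so, whatever $D$ is.

\begin{lemma}\label{l:round}
Let $0<\delta\le\frac12$ and $L+4\delta\le1$. Let $\xi$ be a design on $\XX_L$ with $N$ support points. For every $n\ge4N/\delta^2$ there is an exact design of size $n$ on $\XX_{L+4\delta}$ with at most $3N$ support points and information matrix $M(\xi)$.
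\end{lemma}
\begin{proof}
Put $B=1+\lceil\delta^{-2}\rceil$, so that $n\ge2BN$. With $u_j=f(x_j)/\sigma(x_j)$ and masses $m_j=nw_j$ we have $nM(\xi)=\sum_jm_ju_ju_j^T$ and $u_j^TDu_j=1$. Call $z\in\CC_{L+4\delta}$ \emph{integral} if $z^TDz$ is a positive integer. In that case $zz^T$ is the information of $z^TDz$ observations at the point $(z_1,\ldots,z_K)/z_0$. By \eqref{eq:trace} it suffices to write $nM(\xi)$ as a sum of at most $3N$ outer products of integral vectors.

Let $0<r<1$, $a=\sqrt r\,u_i$ and $b=\sqrt{B-r}\,u_j$. We claim that $aa^T+bb^T$ is the sum of two such outer products. For every real $\tau$ the vectors
\[
z'=\frac{a+\tau b}{\sqrt{1+\tau^2}},\qquad z''=\frac{b-\tau a}{\sqrt{1+\tau^2}}
\]
satisfy $z'z'^T+z''z''^T=aa^T+bb^T$. We have $z'^TDz'=1$, and then $z''^TDz''=B-1$, if
\[
(B-1-r)\tau^2+2\tau\,a^TDb-(1-r)=0 .
\]
This equation has roots $\tau_-<0<\tau_+$ with
\[
|\tau_-|\,\tau_+=\frac{1-r}{B-1-r}\le\frac1{B-1}\le\delta^2 .
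\]
Therefore $\tau_+a_0\le\delta b_0$ or $|\tau_-|b_0\le\delta a_0$. In the first case take $\tau=\tau_+$. Then $z'\in\CC_L$ by convexity, and $z''\in\CC_{L+4\delta}$ by \eqref{eq:perturb}, as $\|a\|_\infty=a_0$. In the second case take $\tau=\tau_-$, and the same holds with $z'$ and $z''$ interchanged. This proves the claim.

An index $i$ can now be eliminated with the help of any other index $j$ with $m_j\ge B$. We assign $\lfloor m_i\rfloor$ observations to $x_i$. If the fractional part $r$ of $m_i$ is positive, we apply the claim and decrease $m_j$ by $B-r$. This produces at most three integral vectors, does not change $u_j$, and leaves an integer total mass.

Initially the average mass is at least $2B$. As long as some index has mass less than $B$, we eliminate it with the help of an index of largest mass. This removes one index and less than $2B$ of the total mass, so the average remains at least $2B$. Once all remaining masses are at least $B$, we order the remaining indices and eliminate each with the help of the next one. The last index is left with an integer mass.
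\end{proof}

\section{Exact Designs and the de la Garza Phenomenon}\label{s:upper}

\subsection{Arbitrary dispersion matrices}
For a $p\times p$ matrix $M\succeq0$ with $M_{00}>0$, let $\lambda_1(M)\ge\lambda_2(M)\ge\ldots$ be the eigenvalues, continued by zeros, and put
\[
\ell(M)=\min_{s\ge1}\Bigl\{s+\log\Bigl(1+\frac{\lambda_s(M)}{M_{00}}\Bigr)\Bigr\}.
\]
This quantity is bounded if only boundedly many eigenvalues are large compared with $M_{00}$. The bound involving $\ell$ in the next theorem uses the following two results. The bound involving $\log p$ does not.
\begin{itemize}
\item[(A)] (Batson, Spielman and Srivastava \cite{BSS}.) If $G=\sum_jv_jv_j^T$ with $v_j\in\RR^p$ and $0<\eta<1$, there are $s_j\ge0$, at most $Cp/\eta^2$ of them positive, with $(1-\eta)G\preceq\sum_js_jv_jv_j^T\preceq G$.
\item[(B)] (Ryutin \cite[Theorem~1 and (4)]{Ryutin}.) If the $p\times p$ matrix $R\succeq0$ has diagonal entries at most $\eta$ and $\|R\|\le\eta\Lambda$ with $\Lambda\ge1$, then $R=\sum_{j=1}^pr_jr_j^T$ with $\sum_j\|r_j\|_\infty^2\le C\eta\log(2\Lambda)$.
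\end{itemize}

\begin{thm}\label{t:upper}
There is an absolute constant $C$ such that the following holds for all $K$, all $D$ and all $0<\eps<1$. For every design $\xi$ on $[-1+\eps,1-\eps]^K$ and every
\[
n\ge C\eps^{-6}\,p\,\min\{\log p,\ \ell(M(\xi))^2\}
\]
there is an exact design $\xi_n$ of size $n$ on $[-1,1]^K$ with $M(\xi_n)=M(\xi)$. It can be chosen with at most $C\eps^{-4}p\min\{\log p,\ell(M(\xi))^2\}$ support points.
\end{thm}
\begin{proof}
Put $\delta=\eps/12$ and $G=M(\xi)/M(\xi)_{00}$. By Lemma~\ref{l:dictionary}(i), $G=\sum_j\mu_jf_jf_j^T$ with $f_j=f(x_j)\in\CC_{1-\eps}$ and probabilities $\mu_j>0$. Suppose that $G$ has a decomposition \eqref{eq:remainder} with $L=1-\eps+4\delta$ and $N$ terms. By Lemma~\ref{l:absorb}, Lemma~\ref{l:dictionary}(ii) and \eqref{eq:trace}, $M(\xi)$ is then the information matrix of a design on $\XX_{1-\eps+8\delta}$ with at most $2N$ points. Lemma~\ref{l:round} turns it into an exact design on $\XX$ with at most $6N$ points, for every $n\ge8N/\delta^2$. It remains to find such decompositions with $N\le C\eps^{-4}p\log p$ and with $N\le C\eps^{-4}p\,\ell(G)^2$.

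\emph{The first bound.} For $\eps<1/p$, Carath\'eodory's theorem gives $N\le p^2\le p/\eps$ with no remainder. So let $\eps\ge1/p$. Put $\eta=\delta^2/4$ and $N=\lceil C'\eta^{-2}p\log p\rceil$. Since $\log(1/\eta)=O(\log p)$, a sufficiently large absolute constant $C'$ ensures that
\begin{equation}\label{eq:sum}
\sum_{a\ge1}t_{2^aN}\le t_N\sum_{a\ge1}\sqrt{(1+a)2^{-a}}\le\eta .
\end{equation}
We have $\sum_j\mu_j\nu(f_j)=\operatorname{rank}(G)/p\le1$, so the numbers $\alpha_j=\mu_j(1+\nu(f_j))/3$ have sum at most $\frac23$. For $N'=2^aN$ with $a$ large enough there are thus integers $N_j\ge N'\alpha_j$ with sum $N'$. Taking $N_j$ copies of $\sqrt{N'\mu_j/N_j}\,f_j$ for each $j$, we obtain vectors $u_1,\ldots,u_{N'}\in\CC_{1-\eps}$ with
\[
G=\frac1{N'}\sum_iu_iu_i^T,\qquad\|\phi(u_i)\|_\infty\le3 .
\]
We apply Lemma~\ref{l:halving} $a$ times, which is permitted by \eqref{eq:sum}. The result is $G=\frac1N\sum_{i\in I}u_i'u_i'^T$ with $|I|=N$ and $\|u_i'-u_i\|_\infty\le\eta$. If $u_{i0}\ge\eta/\delta$, then $u_i'\in\CC_{1-\eps+4\delta}$ by \eqref{eq:perturb}. Otherwise $\|u_i'\|_\infty\le2\eta/\delta=\delta/2$. After division by $\sqrt N$, the vectors of these two kinds are the $z_i$ and the $r_j$ in \eqref{eq:remainder}.

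\emph{The second bound.} Let $0<\eta<1$ and apply (A) to the vectors $\sqrt{\mu_j}f_j$. This gives $G=\sum_iz_iz_i^T+R$ with at most $Cp/\eta^2$ vectors $z_i\in\CC_{1-\eps}$ and $0\preceq R\preceq\eta G$. The diagonal entries of $R$ are at most $\eta$. Let $s$ attain the minimum in $\ell(G)$. Each of the $s-1$ leading terms $rr^T$ in the spectral decomposition of $R$ satisfies $rr^T\preceq R$, and hence $\|r\|_\infty^2\le\eta$. The sum of the other terms has diagonal entries at most $\eta$ and norm $\lambda_s(R)\le\eta\lambda_s(G)$. We apply (B) to it with $\Lambda=1+\lambda_s(G)$. Altogether $R$ is a sum of at most $2p$ terms $r_jr_j^T$ with $\sum_j\|r_j\|_\infty^2\le C\eta\,\ell(G)$. The choice $\eta=c\delta^2/\ell(G)$ yields \eqref{eq:remainder}.
\end{proof}

\begin{cor}\label{c:optimal}
Let $D$ be positive definite with $\rho(D)\le1-\eps$. For every
\[
n\ge C\eps^{-6}\,p\,\min\{\log p,\ \ell(D^{-1})^2\}
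\]
there is an exact design of size $n$ that is $D$-optimal among all approximate designs. Under this design the weighted least squares estimator of $\beta$ has covariance matrix $\frac pnD$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{t:upper} to the design on $\XX_{\rho(D)}$ from Lemma~\ref{l:region}.
\end{proof}

\begin{remark}\label{r:boundary}
The margin $\eps$ cannot be omitted, as the triangle-free construction of Drew, Johnson and Loewy \cite{DJL} shows. Split the factors into two groups of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$. Let $G$ be the moment matrix of the uniform distribution on the vertices with at most one entry $-1$ in each group. It is non-singular, and $D=G^{-1}$ has $\rho(D)\le1$. For any measure on $\XX$ with moment matrix $G$ and for $k\ne l$, the mean of $(1-x_k)(1-x_l)$ is zero within the groups and positive between them. So a support point has at most one coordinate different from $1$ in each group, and each pair of factors from different groups needs its own point. Every $D$-optimal design thus has at least $\lfloor K^2/4\rfloor$ support points.
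\end{remark}

\subsection{Structured dispersion matrices}
Since $p$ observations are needed for a non-singular information matrix, a bound that is linear in $p$ is of the best possible order.

\begin{cor}\label{c:linear}
Let $K\ge2$, let $D$ be positive definite with $\rho(D)\le1-\eps$, and let $r$ be a positive integer. Assume one of the following.
\begin{itemize}
\item[(i)] The slopes have equal variances and equal correlations and are uncorrelated with the intercept, as in \cite{GHRS}.
\item[(ii)] The condition number of $D$ is at most $r$.
\item[(iii)] Each row of $D^{-1}$ has at most $r$ non-zero entries, as for autoregressive coefficients.
\item[(iv)] $D=\Psi+FF^T$, where $\Psi$ is diagonal and positive definite and $F$ has $r$ columns.
\end{itemize}
Then there is a $D$-optimal exact design of every size $n\ge C_r\,\eps^{-6}p$, where $C_r$ depends only on $r$ and is absolute in case \emph{(i)}.
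\end{cor}
\begin{proof}
We have to bound $\ell(G)$ for $G=D^{-1}/(D^{-1})_{00}$. As the moment matrix of a measure on $\XX$, it has entries in $[-1,1]$. In case (i), one eigenvalue of $G$ is $1$. The remaining block has trace at most $K$ and an eigenvalue of multiplicity at least $K-1$, so $\lambda_2(G)\le2$. In cases (ii) and (iii) we have $\lambda_1(G)\le r$.

In case (iv), $\Psi^{1/2}D^{-1}\Psi^{1/2}=I_p-P$ with $0\preceq P\preceq I_p$ and $\operatorname{rank}P\le r$. Hence $P_{kk}\le\frac12$ for all but at most $2r$ indices, and these indices satisfy $\Psi_{kk}^{-1}\le2(D^{-1})_{kk}\le2(D^{-1})_{00}$. From $D^{-1}\preceq\Psi^{-1}$ we get $\lambda_{2r+1}(G)\le2$.
\end{proof}

\section{Dispersion Matrices that Require Large Designs}\label{s:lower}
We now show that the logarithm in Corollary~\ref{c:optimal} is needed in general. We construct a section of the hypercube on which suitable second moments force a distribution to lie close to an $\ell_1$-ball. Vectors in such a ball have few large coordinates, and many of them are needed to produce the correlations of a graph of large degree. The main difficulty is that the section must have dimension proportional to $K$. Otherwise the resulting bound could be smaller than the trivial bound $p$.

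\subsection{A section of the hypercube}
Let $q$ be a power of two that exceeds a sufficiently large absolute constant. We use a theorem of Giannopoulos and Hartzoulaki \cite{GH}, see also \cite{LPRT}: for large $r$ and $r(\log r)^2<N\le2^r$ there are $N$ vectors in $\{\pm1\}^r$ whose symmetric convex hull contains all $u$ with $\|u\|_\infty\le c$ and $\|u\|\le c\sqrt{\log(N/r)}$.

\begin{lemma}\label{l:signs}
Let $r=q^{12}$. There is a set $\mathcal Z\subset\{\pm1\}^r$ of at most $q^{13}$ vectors with the following property. If $|\langle\zeta,t\rangle|\le1$ for all $\zeta\in\mathcal Z$, then $t=s+g$, where $s$ and $g$ have disjoint supports and
\[
\|s\|_1\le C_1,\qquad\|g\|^2\le\gamma:=C_1^2/\lfloor\log q\rfloor .
\]
Here $C_1$ is an absolute constant.
\end{lemma}
\begin{proof}
Put $l=\lfloor\log q\rfloor$. The theorem just quoted provides $\mathcal Z$ such that the assumption on $t$ implies $\langle u,t\rangle\le C_1$ whenever $\|u\|_\infty\le1$ and $\|u\|\le\sqrt l$. Let $s$ consist of the $l$ entries of $t$ of largest modulus. The choice $u=\operatorname{sign}(s)$ gives $\|s\|_1\le C_1$, and hence $\|g\|_\infty\le C_1/l$. If $\|g\|>C_1/\sqrt l$, then $u=\sqrt l\,g/\|g\|$ is admissible and $\langle u,t\rangle>C_1$, a contradiction.
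\end{proof}

This lemma needs $q$ times as many constraints as there are dimensions. We can therefore afford it only for marginals of a vector, and we tie these marginals together by a consistency test.

Let $\Omega$ be the set of linear maps $\FF_q^4\to\FF_q^4$, so that $|\Omega|=q^{16}$. For a subspace $V$ of $\FF_q^4$, let $\Omega_V$ be the set of linear maps $V\to\FF_q^4$. The \emph{marginal} $y_V\in\RR^{\Omega_V}$ of $y\in\RR^\Omega$ is given by
\[
y_V(\varphi)=\sum_{\omega:\ \omega|_V=\varphi}y(\omega).
\]
Marginals of vectors in $\RR^{\Omega_V}$ on subspaces of $V$ are defined in the same way. The letter $U$ always stands for a subspace of dimension three and $W$ for one of dimension two, and $\EE_U$, $\EE_{W\subset U}$ and so on denote uniform averages. There are $n_3=q^3+q^2+q+1$ subspaces $U$, and a fraction of at most $1/q$ of them contain a given non-zero vector. Two different elements of $\Omega$ agree on at most one $U$, and on a fraction of at most $1/q$ of all $W$. Likewise, two different elements of $\Omega_U$ agree on a fraction of at most $1/q$ of all $W\subset U$. For
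\[
E_3(y)=\EE_U\|y_U\|^2,\qquad E_2(y)=\EE_W\|y_W\|^2,\qquad Q(y)=\|y\|^2-3E_3(y)+2E_2(y)
\]
we therefore obtain, by expanding the squares,
\begin{equation}\label{eq:collision}
\bigl|E_j(y)-\|y\|^2\bigr|\le\frac{\|y\|_1^2}q\quad(j=2,3),\qquad|Q(y)|\le\frac{5\|y\|_1^2}q .
\end{equation}

For each $U$ we have $|\Omega_U|=q^{12}$. Let $\mathcal Z_U\subset\{\pm1\}^{\Omega_U}$ be a set as in Lemma~\ref{l:signs}. Let $T$ be the matrix whose rows are the following linear forms in $y\in\RR^\Omega$:
\begin{align}
&y(\omega)&&\text{for all }\omega\in\Omega,\label{T0}\\
&\langle\zeta,y_U\rangle&&\text{for all $U$ and }\zeta\in\mathcal Z_U,\label{T1}\\
&q\bigl(y_U(\varphi)-\EE_{W\subset U}\,y_W(\varphi|_W)\bigr)&&\text{for all $U$ and }\varphi\in\Omega_U,\label{T2}\\
&q\bigl(y(\omega)-\EE_U\,y_U(\omega|_U)\bigr)&&\text{for all }\omega\in\Omega.\label{T3}
\end{align}
The matrix $T$ is injective by \eqref{T0}, and it has at most $5q^{16}$ rows because $n_3\le2q^3$. All its entries lie in $[-1,1]$. Indeed, the coefficient of $y(\omega')$ in \eqref{T2} is zero if $\omega'|_U=\varphi$, and otherwise it is $-q$ times a fraction of at most $1/q$. The same argument applies to \eqref{T3}.

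\begin{lemma}\label{l:rigid}
There is an absolute constant $C_2\ge1$ such that for each $y\in\RR^\Omega$ with $\|Ty\|_\infty\le1$ there is a vector $a\in\RR^\Omega$ with
\[
\|a\|_1\le C_2\qquad\text{and}\qquad\|y-a\|^2\le Q(y)+\frac{C_2}{\log q}.
\]
\end{lemma}
\begin{proof}
By \eqref{T1} we may write $y_U=s_U+g_U$ as in Lemma~\ref{l:signs}. On the set of all pairs $v=(U,\varphi)$ with $\varphi\in\Omega_U$ we consider the measure $m(U,\varphi)=|s_U(\varphi)|/(C_1n_3)$. Each $U$ carries mass at most $1/n_3\le q^{-3}$, and the total mass is at most one.

\emph{Step 1: definition of $a$.} For $\omega\in\Omega$ let $P_\omega$ be the set of all pairs $(U,\omega|_U)$, and put $\LL=\{\omega:m(P_\omega)\ge1/q\}$. Two different sets $P_\omega$ share at most one pair. By Bonferroni's inequality, the masses of any $l$ of them add up to at most $1+l^2q^{-3}/2$. For $l\le2q$ this is less than $2$. Hence $|\LL|<2q$ and $\sum_{\omega\in\LL}m(P_\omega)\le2$. We define
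\[
a(\omega)=\EE_U\,s_U(\omega|_U)\quad\text{for }\omega\in\LL,\qquad a(\omega)=0\quad\text{otherwise}.
\]
Then $\|a\|_1\le2C_1$.

\emph{Step 2: almost all agreement comes from $\LL$.} This step adapts the transitivity argument from the low-degree test of Raz and Safra \cite{RS}. If $U\ne U'$ and the maps $\varphi\in\Omega_U$ and $\varphi'\in\Omega_{U'}$ agree on $U\cap U'$, they have a unique common extension in $\Omega$. For $v=(U,\varphi)$, let $B(v)$ be the set of all such $v'=(U',\varphi')$ for which the extension is not in $\LL$. We claim that
\begin{equation}\label{eq:bad}
\sum_vm(v)\,m(B(v))\le\sqrt{2/q}.
\end{equation}
By the Cauchy--Schwarz inequality it suffices to show that the triples $(v,v',v'')$ with $v',v''\in B(v)$ have product measure at most $2/q$. Let $\omega'$ and $\omega''$ be the extensions belonging to $(v,v')$ and $(v,v'')$.

If $\omega'=\omega''$, then $v''$ lies in the set $P_{\omega'}$, which is determined by $v$ and $v'$ and has mass less than $1/q$. These triples contribute at most $1/q$. If $\omega'\ne\omega''$, then the kernel of $\omega'-\omega''$ is exactly $U$. Hence the subspace of $U'\cap U''$ on which $\varphi'$ and $\varphi''$ agree equals $U\cap U'\cap U''$. This subspace is determined by $v'$ and $v''$, and its dimension is at least one. Given $v'$ and $v''$, the space $U$ therefore has to contain a fixed non-zero vector, which confines $v$ to a set of mass at most $1/q$. This proves \eqref{eq:bad}.

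Now put $\bar s_W=\EE_{U\supset W}(s_U)_W$. Then $\EE_W\|\bar s_W\|^2$ is the mean of $\langle(s_U)_W,(s_{U'})_W\rangle$, where $W$ is uniform and $U,U'\supset W$ are chosen independently. These inner products are bounded by $C_1^2$ in modulus. We have $U=U'$ with probability $1/(q+1)$. Otherwise $(U,U')$ is a uniform pair of different subspaces, $W=U\cap U'$, and the inner product equals $\sum_{\omega\in\Omega}s_U(\omega|_U)s_{U'}(\omega|_{U'})$. Thus
\[
\EE_W\|\bar s_W\|^2=\frac1{n_3^2}\sum_{U\ne U'}\sum_{\omega\in\Omega}s_U(\omega|_U)\,s_{U'}(\omega|_{U'})+O(1/q).
\]
By \eqref{eq:bad}, the terms with $\omega\notin\LL$ contribute at most $C_1^2\sqrt{2/q}$ in modulus. The terms with $\omega\in\LL$ add up to $\|a\|^2$, apart from the missing terms with $U=U'$, whose total is at most $C_1^2|\LL|/n_3$. Therefore
\begin{equation}\label{eq:decode}
\EE_W\|\bar s_W\|^2=\|a\|^2+O(q^{-1/2}).
\end{equation}

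\emph{Step 3: comparison of norms.} We abbreviate $E_j=E_j(y)$ and put $E=\EE_U\|s_U\|^2$. As $s_U$ and $g_U$ are orthogonal, $E\ge E_3-\gamma$ and $\EE_U\langle s_U,y_U\rangle=E$. The constraints \eqref{T2} give
\[
\EE_W\langle y_W,\bar s_W\rangle=\EE_U\sum_\varphi s_U(\varphi)\,\EE_{W\subset U}\,y_W(\varphi|_W)=E+O(1/q).
\]
We expand $\EE_W\|y_W-\bar s_W\|^2\ge0$ and use \eqref{eq:decode} to obtain
\[
E-\|a\|^2\le E_2-E+O(q^{-1/2})\le E_2-E_3+\gamma+O(q^{-1/2}).
\]
The definition of $a$ gives $\EE_U\langle s_U,a_U\rangle=\|a\|^2$, and \eqref{eq:collision} gives $\EE_U\|a_U\|^2=\|a\|^2+O(1/q)$. Hence $\EE_U\|s_U-a_U\|^2=E-\|a\|^2+O(1/q)$, and
\[
\EE_U\|y_U-a_U\|^2\le2\gamma+2\,\EE_U\|s_U-a_U\|^2\le2(E_2-E_3)+4\gamma+O(q^{-1/2}).
\]
Finally, the constraints \eqref{T3} give $\EE_U\langle y_U,a_U\rangle=\langle y,a\rangle+O(1/q)$. It follows that
\[
\|y-a\|^2=\|y\|^2-E_3+\EE_U\|y_U-a_U\|^2+O(1/q)\le Q(y)+4\gamma+O(q^{-1/2}).\qedhere
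\]
\end{proof}

\subsection{Second moments that need many points}
Let $R\ge1$, let $k$ be a power of two with $10^4R^2\le k\le2\cdot10^4R^2$, and let $\Delta\ge1$ be an integer with $k^\Delta\le|\Omega|$. As $|\Omega|$ is a power of two, we may identify $\Omega$ with a disjoint union of copies of $\{1,\ldots,k\}^\Delta$. A \emph{line} is a set of $k$ points of one copy that differ in a single coordinate. There are $|\Omega|\Delta/k$ lines, and two points lie on at most one common line. For a line $e$, let $y^e$ be its indicator vector divided by $k$, so that $\|y^e\|_1=1$. Let $\Sigma$ be the average of $y^e(y^e)^T$ over all lines. Then $\tr\Sigma=1/k$. The entries of $\Sigma$ are non-negative with row sums $1/|\Omega|$, so $\|\Sigma\|=1/|\Omega|$.

\begin{lemma}\label{l:lines}
Suppose that $\Sigma=\sum_{i=1}^N\mu_iy_iy_i^T$ with probabilities $\mu_i$, and that $y_i=a_i+g_i$ with
\[
\|a_i\|_1\le R,\qquad\sum_i\mu_i\|g_i\|^2\le\frac{10^{-4}}{k\Delta}.
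\]
Then $N\ge c\,R^{-14}\Delta\,|\Omega|$.
\end{lemma}
\begin{proof}
Put $\theta=10^{-4}/(kR^3)$ and call $\omega$ \emph{heavy} for $i$ if $|a_i(\omega)|>\theta$, and \emph{light} otherwise. We mark a line if it contains two points that are heavy for the same $i$. At most $N(R/\theta)^2$ lines are marked. We show that more than half of all lines are marked. This gives $N\ge(\theta/R)^2|\Omega|\Delta/(2k)$, which is the assertion.

Assume the contrary. Let $A$ be the adjacency matrix of the graph in which two different points are joined if they lie on an unmarked line. Then
\begin{equation}\label{eq:unmarked}
\tr(A\Sigma)\ge\tfrac12(1-1/k)>0.4 .
\end{equation}
All degrees are at most $k\Delta$, and two different points have at most $k$ common neighbours.

Fix $i$ and let $v$ be the vector with entries $|a_i(\omega)|$. Every edge has an endpoint that is light for $i$. By the Cauchy--Schwarz inequality,
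\[
a_i^TAa_i\le2\sum_{\omega\text{ light}}v(\omega)(Av)(\omega)\le2\sqrt R\,\Bigl(\sum_{\omega',\omega''}v(\omega')v(\omega'')\sum_{\omega\text{ light}}v(\omega)A_{\omega\omega'}A_{\omega\omega''}\Bigr)^{1/2}.
\]
The innermost sum is at most $R$ for $\omega'=\omega''$ and at most $k\theta$ otherwise. Hence
\[
a_i^TAa_i\le2R\|a_i\|+2\sqrt{k\theta R^3}=2R\|a_i\|+0.02 .
\]
Moreover $\sum_i\mu_i\|a_i\|\le(\tr\Sigma)^{1/2}+(\sum_i\mu_i\|g_i\|^2)^{1/2}\le2/\sqrt k$, so that $\sum_i\mu_ia_i^TAa_i\le0.06$.

Now $y_i^TAy_i=a_i^TAa_i+2g_i^TAy_i-g_i^TAg_i$. We have $\|A\|\le k\Delta$ and
\[
\sum_i\mu_i\|Ay_i\|^2=\tr(A\Sigma A)\le\|\Sigma\|\tr(A^2)\le k\Delta .
\]
Another application of the Cauchy--Schwarz inequality yields $\tr(A\Sigma)\le0.06+0.02+10^{-4}$, which contradicts \eqref{eq:unmarked}.
\end{proof}

\subsection{The lower bound}

\begin{thm}\label{t:lower}
There is an absolute constant $c>0$ with the following property. For all $K\ge2$ and $0<\rho\le1$ there is a positive definite dispersion matrix $D=\diag(1,D_1)$ with $\rho(D)\le\rho$ such that every $D$-optimal design on $[-1,1]^K$ has at least
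\[
c\,\rho^{18}K\log K
\]
support points.
\end{thm}
\begin{proof}
If $\rho^4\log K$ is bounded by an absolute constant, the claim follows from the trivial bound $p$, with $D_1=\rho^{-2}I_K$ and $c$ small enough. So we may assume that $\rho^4\log K$ is large. Let $q$ be the largest power of two with $5q^{16}\le K$, and add zero rows to $T$ until it has $K$ rows. Put $R=C_2/\rho$, choose $k$ as above, and let
\[
\Delta=\Bigl\lfloor\frac{10^{-4}\rho^2\log q}{(C_2+5)\,k}\Bigr\rfloor .
\]
Then $\Delta\ge c\rho^4\log K\ge1$ and $k^\Delta\le e^{k\Delta}\le q$, so $\Sigma$ is defined. The entries of $T$ lie in $[-1,1]$ and $\|y^e\|_1=1$. Hence the points $\pm\rho Ty^e$ lie in $\XX_\rho$. The uniform distribution on them has mean zero and second moments $S_0=\rho^2T\Sigma T^T$.

Consider any probability measure on $\XX$ with $N$ atoms $x_i$, masses $\mu_i>0$ and second moments $S_0$. The atoms lie in the range of $S_0$, so $x_i=\rho Ty_i$ for certain $y_i\in\RR^\Omega$. As $T$ is injective, $\sum_i\mu_iy_iy_i^T=\Sigma$. Lemma~\ref{l:rigid}, applied to $\rho y_i$, gives $y_i=a_i+g_i$ with
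\[
\|a_i\|_1\le R,\qquad\|g_i\|^2\le Q(y_i)+\frac{C_2}{\rho^2\log q}.
\]
Since $Q$ is a quadratic form, $\sum_i\mu_iQ(y_i)$ depends only on $\Sigma$. It thus equals the average of $Q(y^e)$ over all lines, which is at most $5/q$ by \eqref{eq:collision}. Therefore
\[
\sum_i\mu_i\|g_i\|^2\le\frac{C_2+5}{\rho^2\log q}\le\frac{10^{-4}}{k\Delta},
\]
and Lemma~\ref{l:lines} shows that $N\ge N_0:=c\,\rho^{18}K\log K$.

It remains to make $S_0$ non-singular. The matrices of second moments of the probability measures on $\XX$ with fewer than $N_0$ atoms form a compact set that does not contain $S_0$. For small $t>0$ it does not contain the positive definite matrix $S=(1-t)S_0+t\rho^2I_K$ either. We put $D=\diag(1,S^{-1})$. Mixing the uniform distribution on the points $\pm\rho Ty^e$ with that on $\{\pm\rho\}^K$ gives a measure on $\XX_\rho$ with moment matrix $D^{-1}$. Hence $\rho(D)\le\rho$. By Lemma~\ref{l:region} and Lemma~\ref{l:dictionary}(i), the support of any $D$-optimal design carries a probability measure with second moments $S$. It therefore has at least $N_0$ points.
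\end{proof}

\begin{remark}
The same bound holds for the $A$-criterion. Under \eqref{eq:trace}, the unique minimizer of $\tr(M^{-1})$ is proportional to $D^{-1/2}$, so it suffices to take $D=\diag(1,S^{-2})$ in the last step.
\end{remark}

\section{Discussion}\label{s:discussion}
Fix $0<\rho<1$ and consider all dispersion matrices with $\rho(D)\le\rho$. By Corollary~\ref{c:optimal} and Theorem~\ref{t:lower}, two quantities are of exact order $K\log K$ in the worst case over this class. The first is the sample size from which on there are exact designs that attain the approximate optimum. The second is the smallest number of support points of a $D$-optimal design. For $\rho=1$ the second quantity is of order $K^2$, by Remark~\ref{r:boundary} and Carath\'eodory's theorem. We have not tried to optimize the absolute constants or the powers of $\eps$ and $\rho$, and we do not know the correct dependence on these two parameters.

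The logarithm is a cost of the random coefficients. In the fixed effects model, a regular fraction of the two-level factorial design with fewer than $2p$ runs is $D$-optimal. Theorem~\ref{t:lower} shows that no bound of this order holds for correlated random slopes, even if an optimal design exists in a small cube around the centre of the design region.

Theorem~\ref{t:lower} also bears on the question in \cite{Ryutin} of how many atoms are needed to realize a Gram matrix by bounded functions. The positive definite $K\times K$ matrix $S$ in its proof is the Gram matrix of functions bounded by $\rho$, while every realization by functions bounded by $1$ needs $c\rho^{18}K\log K$ atoms, whatever their masses. Thus the smallest possible bound for a given matrix cannot in general be attained up to a constant factor on $O(K)$ atoms. Some dependence on $\rho$ is unavoidable here, because $K$ atoms suffice for $\rho\le c/\sqrt{\log K}$ by \cite{KS}.

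The two bounds in Theorem~\ref{t:upper} come from different constructions. Every design satisfies $\ell(M(\xi))\le1+\log(1+p)$, so both would follow from the statement below.

\begin{conj}
For each $0<\eps<1$ there is a constant $C(\eps)$ such that every design $\xi$ on $\XX_{1-\eps}$ has the same information matrix as an exact design on $\XX$ of any size $n\ge C(\eps)\,p\,\ell(M(\xi))$.
\end{conj}

\end{document}
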